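\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ONSW}{\mathrm{ONSW}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis for Fair Division with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a planner who allocates arriving items and learns the agents' values only from noisy reports of the recipients. Yamada, Komiyama, Abe and Iwasaki showed that RDA-UCB, which restarts dual averaging on optimistic estimates, has regret $\tilde O(\mathrm{poly}(n,m)\sqrt T)$ in Nash social welfare for $n$ agents, $m$ item types and $T$ rounds. We give a short proof of this theorem. It telescopes one explicit potential and needs no convergence result for dual averaging. For equal weights, it improves the bound from $\tilde O(n^4m^2\sqrt T)$ to $\tilde O(\sqrt{mT/n}+n^2m)$. The same argument recovers their bound for DA-EtC and gives $\tilde O(\sqrt T)$ regret for DA-UCB, whose analysis they left open.
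\end{abstract}

\section{Introduction}

Scarce goods often have to be handed out one at a time, before anyone knows what will arrive next. A standard target for such a process is \textit{Nash social welfare} (NSW), the geometric mean of the agents' utilities, which rewards efficiency but vanishes if an agent is left with nothing. When values are observed before each decision, \textit{dual averaging} (DA) approaches the optimal NSW by a sequence of auctions \citep{xiao,gao}. With \textit{bandit feedback}, the values have to be learned from the allocations themselves.

\begin{example}{\rm (Food donations)}
A food bank sends each donation to one pantry. It later hears how much of that donation was used, but it never learns how much another pantry would have used.
\end{example}

\citet{yamada} formulated this problem and proposed three algorithms that run DA on estimated values: DA-EtC, DA-UCB and RDA-UCB. Their main result, Theorem~3 of the arXiv version, is that RDA-UCB has expected regret $\tilde O(\mathrm{poly}(n,m)\sqrt T)$. Its proof takes seventeen lemmas. It associates a market with each run of DA, proves convergence to the multipliers of that market, handles the random run lengths by a maximal inequality, and then converts multipliers into utilities and utilities into welfare.

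We replace these steps with two deterministic observations. First, the multipliers of DA are the gradient of one fixed concave function $F$, namely $\log\mathrm{NSW}$ with each logarithm continued linearly near zero. A Taylor expansion therefore measures the progress of DA, however the estimates change and whenever it restarts. Second, a nearly feasible utility vector with nearly optimal $F$ cannot lie on a linear piece, so at that vector $F$ equals $\log\mathrm{NSW}$. What remains is the usual sum of confidence widths. The main result is Theorem~\ref{thm:rda} below, and Appendices~\ref{app:da} and~\ref{app:rda} give its complete proof. The only probabilistic tool it uses is the Azuma--Hoeffding inequality.

Several of the ideas come from earlier work. The telescoping step is the standard analysis of the method of \citet{fw}. It was combined with upper confidence bounds by \citet{ad} and \citet[Lemma~12]{bp}. \citet{do} extended it to random contexts, and their argument is the closest to ours. It assumes a Lipschitz objective, which neither NSW nor its logarithm is. The duality between subgradient and Frank--Wolfe methods is described by \citet{bach}. For observed values, \citet{yang24} and \citet{yang26} analyze unprojected DA and the greedy rule by showing that the utilities stay away from zero after an initial period. Our second observation is a primal counterpart of a step in \citet{gao} and \citet{yamada}, who use a margin in the projection interval to show that the projection is rarely active. Our contribution is to identify the potential of the projected algorithm and to use that margin only once, on the final realized utilities. We know of no other proof of the theorem besides the original.

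\section{Problem setup}

There are $n$ agents with weights $B_i>0$ summing to one, and we write $b=\min_iB_i$. Agent $i$ has an unknown value $v_{i,j}$ for each of $m$ item types $j$. In round $t=1,\dots,T$, where $T\ge2$, a type $j(t)$ is drawn from an unknown distribution $(s_j)$, independently of the past. The planner picks an agent $i(t)$ and observes her utility $v_{i(t),j(t)}+\varepsilon_t$. Given the past and $(i(t),j(t))$, the noise satisfies $\Ex[e^{\lambda\varepsilon_t}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The vector of total realized utilities is $U\in\mathbb R^n$. Throughout, $l,h>0$ are known and
\begin{equation}\label{eq:assume}
0\le v_{i,j}\le h\quad\text{and}\quad \sum_j s_jv_{i,j}\ge l .
\end{equation}
This holds in particular if all values lie in $[l,h]$.

Let $W(z)=\prod_i[z_i]_+^{B_i}$, where $[x]_+=\max(x,0)$. The positive part only serves to define NSW when noise makes a total negative. The feasible utilities per round form the convex set
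\[
\mU=\Big\{\Big(\sum_j s_jv_{i,j}x_{i,j}\Big)_{i}\;:\;x_{i,j}\ge0,\ \sum_ix_{i,j}\le1\Big\}.
\]
Let $u^*$ maximize $W$ on $\mU$, and let $x^*$ be an allocation attaining it. By \eqref{eq:assume}, every $u^*_i$ is positive. Define
\[
\ONSW=W(u^*),\qquad \Regret(T)=T\cdot\ONSW-W(U).
\]
Clearly $\Regret(T)\le T\cdot\ONSW$. The AM--GM inequality gives $\prod_i(u_i^*/B_i)^{B_i}\le\sum_iu_i^*\le h$. Hence $\ONSW\le h$, and $\ONSW\le h/n$ for equal weights.

The constants in $O(\cdot)$ depend only on $l,h,\sigma$ and the parameter $\delta_0$ below, and $\tilde O(\cdot)$ also hides logarithms. The $i$th unit vector is $e_i$.

\section{Dual Averaging with Estimated Values}

Fix $\delta_0>0$, and put $\kappa=1+\delta_0$ and $K=\kappa/l$. A \textit{DA policy} divides the rounds into at most $Q$ consecutive \textit{runs}. It decides whether round $t$ starts a new run before seeing $j(t)$, and then acts as follows.
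\begin{enumerate}
\item Let $\bar u$ be the mean of the virtual utilities $g(\tau)$ over the earlier rounds of the run, or $0$ if there are none. Set $\beta_i(t)=\Proj_{[B_i/(\kappa h),\,K]}(B_i/\bar u_i)$, where $B_i/0=\infty$.
\item Observe $j(t)$ and choose an \textit{input} $w_i(t)\in[0,h]$ for each agent.
\item Give the item to an agent $i(t)$ with the largest bid $\beta_i(t)w_i(t)$, breaking ties in any way. Record the \textit{virtual utility} $g(t)=w_{i(t)}(t)\,e_{i(t)}$.
\end{enumerate}
This is the subroutine DA-Iter of \citet{yamada}. Our potential is $F(z)=\sum_if_i(z_i)$, where
\[
f_i(x)=\begin{cases}B_i\log x,& x\ge B_i/K,\\ B_i\log(B_i/K)+Kx-B_i,& x<B_i/K.\end{cases}
\]
The derivative $f_i'(x)=B_i/\max(x,B_i/K)$ is nonincreasing, lies in $(0,K]$, and is $(K^2/b)$-Lipschitz. In particular, $F$ is concave and $K$-Lipschitz in $\|\cdot\|_1$. Since $\bar u_i\le h$, the lower end of the projection is never active, and so
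\begin{equation}\label{eq:grad}
\beta(t)=\nabla F(\bar u).
\end{equation}

\section{Algorithms}

The three algorithms of \citet{yamada} differ in their inputs and restarts. Let $\hat v_{i,j,k}$ be the mean of the first $k$ observations of the pair $(i,j)$.

\subsection{DA-EtC}
The first $T_0\le T$ items go to uniformly random agents. The remaining rounds form one run of DA whose inputs are the empirical means at time $T_0$.

\subsection{DA-UCB}
This algorithm is designed for utilities in $[0,1]$ and has a single run. If the pair $(i,j(t))$ has been observed $k$ times, its input is $\min\big(1,\hat v_{i,j(t),k}+\sqrt{\log t/(2k)}\big)$, read as $1$ when $k=0$.

\subsection{RDA-UCB}
At the start of each run, a pair $(i,j)$ with $k$ observations is given the index
\[
\Proj_{[l,h]}\big(\hat v_{i,j,k}+\rho/\sqrt k\big),\qquad \rho=\sigma\sqrt{2\log(T^2)},
\]
read as $h$ when $k=0$. These indices are the inputs for the whole run. A run ends when the count of some pair reaches one of $2,4,8,\dots$. We use two consequences of this rule.\footnote{The original pseudocode tests the count before incrementing it, and so restarts at $3,5,9,\dots$. Both consequences hold for that version too.}
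\begin{itemize}
\item[(R1)] There are at most $Q=1+nm\log_2T$ runs.
\item[(R2)] When a pair is allocated for the $k$th time, $k\ge4$, its index rests on at least $k/2$ observations.
\end{itemize}

The radius $\rho/\sqrt k$ is the one used in the original proof. The original pseudocode displays its value at $\sigma=1/2$, which covers all utilities in $[0,1]$. The scaling with $\sigma$ cannot be omitted: Appendix~\ref{app:scale} shows that the theorem would then fail for large noise.

\section{Analysis}

We first bound the regret of any DA policy by the error of its inputs, and then apply this bound to each algorithm. Complete proofs are in the appendix.

\subsection{Regret of dual averaging}

The \textit{input error} counts the error of the winner and the underestimation of the optimal recipients:
\[
\Err=\sum_{t}\big|w_{i(t)}(t)-v_{i(t),j(t)}\big|+\sum_t\sum_ix^*_{i,j(t)}\big[v_{i,j(t)}-w_i(t)\big]_+ .
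\]
Let $c=\log\kappa+1/\kappa-1$, which is positive because $\kappa>1$.

\begin{lemma}{\rm (Regret from input error)}\label{lem:da}
For any DA policy, let
\[
\Delta=K\,\Err+K(h+2\sigma)\sqrt{nT\log T}+\frac{QK^2h^2(1+\log T)}{b}.
\]
With probability at least $1-3/T$,
\begin{equation}\label{eq:sharp}
\Delta<cbT/2\quad\text{implies}\quad\Regret(T)\le\ONSW\cdot\Delta .
\end{equation}
\end{lemma}

Since $\Regret(T)\le T\cdot\ONSW$, on the same event we have, for any size of $\Delta$,
\begin{equation}\label{eq:crude}
\Regret(T)\le\Big(1+\frac{2}{cb}\Big)\ONSW\cdot\Delta .
\end{equation}

\subsection{Regret upper bound of DA-EtC}

The following is Theorem~2 of \citet{yamada}, without its third term.

\begin{theorem}{\rm (DA-EtC)}\label{thm:etc}
Let $B_i=1/n$, $s_j=1/m$ and $2l\le v_{i,j}\le h/2$ for all $i,j$. Suppose that $\eta=\sqrt{8\max(1,\sigma^2)\,nm\log(nmT)/T_0}$ is at most $\min(1/2,l)$. Then DA-EtC satisfies
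\[
\Ex[\Regret(T)]\le O(T_0+\eta T).
\]
For $T_0=T^{2/3}(nm)^{1/3}$, this is $\tilde O(T^{2/3}(nm)^{1/3})$.
\end{theorem}

\begin{proof}[Proof Sketch]
Exploration is a run of DA with zero inputs and random tie-breaking. All later inputs are accurate to within $\eta$, so $\Err\le2hT_0+2\eta T$.
\end{proof}

\subsection{Regret upper bounds of RDA-UCB and DA-UCB}

\begin{theorem}{\rm (RDA-UCB)}\label{thm:rda}
Let $l\le v_{i,j}\le h$ for all $i,j$. For any weights and any type distribution, RDA-UCB satisfies
\[
\Regret(T)\le \ONSW\cdot O\Big(\sqrt{nmT\log T}+\frac{nm\log^2T}{b^2}\Big)
\]
in expectation, and also with probability at least $1-(2nm+3)/T$. For $B_i=1/n$, the bound is $O\big(\sqrt{(m/n)\,T\log T}+n^2m\log^2T\big)$.
\end{theorem}

\begin{proof}[Proof Sketch]
The indices are optimistic, so the second sum in $\Err$ vanishes. By (R2), the $k$th allocation of a pair adds $O(\sqrt{\log T/k})$ to the first. Hence $\Err=O(\sqrt{nmT\log T})$, and Lemma~\ref{lem:da} applies.
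\end{proof}

Lemma~\ref{lem:da} does not require constant inputs within a run, so the restarts can be dropped.

\begin{theorem}{\rm (DA-UCB)}\label{thm:ucb}
Let the realized utilities lie in $[0,1]$, and let \eqref{eq:assume} hold with $h=1$. Then DA-UCB satisfies
\[
\Ex[\Regret(T)]\le\frac{\ONSW}{b}\cdot O\Big(\sqrt{nmT\log T}+\frac{\log T}{b}\Big).
\]
For $B_i=1/n$, the bound is $O(\sqrt{nmT\log T}+n\log T)$.
\end{theorem}

\subsection{Discussion on the rate of regret}

Since $\ONSW\le h$, Theorem~\ref{thm:rda} gives the $\tilde O(\mathrm{poly}(n,m)\sqrt T)$ bound of \citet{yamada}, and the weights matter only in a term that is polylogarithmic in $T$. The explicit bound in their appendix is $\tilde O(n^4m^2\sqrt T)$, derived for equal weights. They also give a lower bound of $\Omega(\sqrt{mT})$, which we neither use nor reprove. For fixed $n$, our leading term matches it up to a factor $\sqrt{\log T}$. Theorem~\ref{thm:rda} also shows that the constant in that lower bound must depend on $n$.

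\section{Conclusion}

Projected dual averaging ascends a single potential that does not depend on the values. Its regret is therefore controlled by the error of its inputs, and one lemma covers all three algorithms. We have not tried to optimize the additive term in Theorem~\ref{thm:rda} or the dependence on $l$ and $h$.

\appendix

\section{Proofs on DA}\label{app:da}

We use the inequality of \citet{azuma} and \citet{hoeffding} in its standard sub-Gaussian form. Let $X_t$ be adapted, with $\Ex[e^{\lambda X_t}\mid\text{past}]\le e^{\lambda^2a_t^2/2}$ for all $\lambda$, where the $a_t$ are predictable and $\sum_ta_t^2\le A$ for a constant $A$. Then
\begin{equation}\label{eq:azuma}
\Prob\Big[\sum_tX_t>x\Big]\le e^{-x^2/(2A)}\qquad(x\ge0).
\end{equation}
A conditionally centered variable confined to a predictable interval of length $L$ qualifies with $a_t=L/2$. For sums of noise terms, the past of $\varepsilon_t$ includes $(i(t),j(t))$.

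\subsection{Two deterministic lemmas}

\begin{lemma}{\rm (Progress)}\label{lem:progress}
Let $G=\sum_{t=1}^Tg(t)$. On every sample path of a DA policy,
\[
T\big(F(u^*)-F(G/T)\big)\le\sum_{t=1}^T\ip{\beta(t)}{u^*-g(t)}+\frac{QK^2h^2(1+\log T)}{b}.
\]
\end{lemma}

\begin{proof}
Number the rounds of one run $1,\dots,\tau$. Let $y_t$ be the mean of $g(1),\dots,g(t)$, with $y_0=0$. Then $y_t-y_{t-1}=(g(t)-y_{t-1})/t$. Both $g(t)$ and $y_{t-1}$ are nonnegative with norm at most $h$, so $\|g(t)-y_{t-1}\|_2^2\le2h^2$. By \eqref{eq:grad}, $\beta(t)=\nabla F(y_{t-1})$. Taylor's formula and concavity give, respectively,
\begin{align*}
tF(y_t)&\ge tF(y_{t-1})+\ip{\beta(t)}{g(t)-y_{t-1}}-K^2h^2/(bt),\\
F(y_{t-1})&\ge F(u^*)+\ip{\beta(t)}{y_{t-1}-u^*}.
\end{align*}
Adding them,
\[
tF(y_t)-(t-1)F(y_{t-1})\ge F(u^*)-\ip{\beta(t)}{u^*-g(t)}-K^2h^2/(bt).
\]
Over the run, the left side telescopes to $\tau F(y_\tau)$, and $\sum_t1/t\le1+\log T$. By concavity, the terms $\tau F(y_\tau)$ of all runs sum to at most $TF(G/T)$.
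\end{proof}

Let $\beta^*_i=B_i/u^*_i$, so that $\beta^*=\nabla\log W(u^*)$. First-order optimality of $u^*$ says that
\begin{equation}\label{eq:opt}
\ip{\beta^*}{u}\le\ip{\beta^*}{u^*}=1\qquad\text{for all }u\in\mU .
\end{equation}
Applied to the allocation that gives everything to agent $i$, this yields $\beta_i^*\le1/l$. Equivalently, $u_i^*/\kappa\ge B_i/K$. Thus $f_i(x)=B_i\log x$ for all $x\ge u_i^*/\kappa$.

\begin{lemma}{\rm (From the potential to NSW)}\label{lem:transfer}
Let $z\in\mathbb R^n$ and $\epsilon<cb/2$. If $F(z)\ge F(u^*)-\epsilon$ and $\ip{\beta^*}{z}\le1+\epsilon$, then $W(z)\ge(1-\epsilon)\,\ONSW$.
\end{lemma}

\begin{proof}
Let $d_i(x)=f_i(u_i^*)+\beta_i^*(x-u_i^*)-f_i(x)$ be the gap between $f_i$ and its tangent at $u_i^*$. By concavity, it is nonnegative everywhere and nonincreasing for $x\le u_i^*$. Moreover $d_i(u_i^*/\kappa)=cB_i\ge cb$, whereas
\[
\sum_id_i(z_i)=F(u^*)-F(z)+\ip{\beta^*}{z}-1\le2\epsilon<cb .
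\]
Hence $z_i>u_i^*/\kappa$ for every $i$, and so $W(z)=e^{F(z)}\ge e^{F(u^*)-\epsilon}\ge(1-\epsilon)\,\ONSW$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:da}}

\begin{proof}
Consider the true values delivered in round $t$ by the policy and by the optimal allocation:
\[
z(t)=v_{i(t),j(t)}\,e_{i(t)},\qquad z^*(t)=\big(x^*_{i,j(t)}v_{i,j(t)}\big)_i,\qquad Z=\sum_tz(t).
\]
Condition on everything before $j(t)$ is drawn. Then $\beta(t)$ is fixed and $z^*(t)$ has mean $u^*$. The mean of $z(t)$ lies in $\mU$, so $\ip{\beta^*}{z(t)}$ has mean at most $1$ by \eqref{eq:opt}. Both $\ip{\beta(t)}{z^*(t)}$ and $\ip{\beta^*}{z(t)}$ lie in $[0,Kh]$. By \eqref{eq:azuma}, each of the following fails with probability at most $1/T$:
\begin{align}
\textstyle\sum_t\ip{\beta(t)}{u^*-z^*(t)}&\le Kh\sqrt{T\log T},\label{eq:e1}\\
\ip{\beta^*}{Z}&\le T+Kh\sqrt{T\log T},\label{eq:e2}\\
\|U-Z\|_1&\le2\sigma\sqrt{nT\log T}.\label{eq:e3}
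\end{align}
For \eqref{eq:e3}, write $\|U-Z\|_1=\max_{\xi\in\{\pm1\}^n}\sum_t\xi_{i(t)}\varepsilon_t$. A union bound over $\xi$ gives failure probability $2^nT^{-2n}\le1/T$.

Assume that all three hold. The winning bid is at least the $x^*$-weighted sum of the bids, so
\[
\ip{\beta(t)}{g(t)}\ge\sum_ix^*_{i,j(t)}\beta_i(t)w_i(t)\ge\ip{\beta(t)}{z^*(t)}-K\sum_ix^*_{i,j(t)}\big[v_{i,j(t)}-w_i(t)\big]_+ .
\]
The Lipschitz property of $F$ gives
\[
T\big(F(G/T)-F(U/T)\big)\le K\|G-U\|_1\le K\sum_t\big|w_{i(t)}(t)-v_{i(t),j(t)}\big|+K\|Z-U\|_1 .
\]
Combining these two displays with Lemma~\ref{lem:progress}, \eqref{eq:e1} and \eqref{eq:e3}, we obtain $T(F(u^*)-F(U/T))\le\Delta$. Since $\beta_i^*\le K$, \eqref{eq:e2} and \eqref{eq:e3} give $\ip{\beta^*}{U}\le T+\Delta$. Lemma~\ref{lem:transfer} with $z=U/T$ and $\epsilon=\Delta/T$ now proves \eqref{eq:sharp}.
\end{proof}

\section{Proofs on RDA-UCB}\label{app:rda}

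Apply \eqref{eq:azuma} to the noise in the first $k$ allocations of a pair, with $A=k\sigma^2$. This gives
\begin{equation}\label{eq:pair}
\Prob\big[\hat v_{i,j,k}\text{ is defined and }v_{i,j}-\hat v_{i,j,k}>x\big]\le e^{-kx^2/(2\sigma^2)},
\end{equation}
and likewise for the other sign. For $x=\rho/\sqrt k$ the bound is $T^{-2}$. So, under any policy, the event
\[
\mG=\big\{|\hat v_{i,j,k}-v_{i,j}|\le\rho/\sqrt k\ \text{ whenever $\hat v_{i,j,k}$ is defined}\big\}
\]
has probability at least $1-2nm/T$.

\begin{proof}[Proof of Theorem \ref{thm:rda}]
Assume $\mG$ and \eqref{eq:sharp}. Since $v_{i,j}\in[l,h]$, every index lies in $[v_{i,j},h]$, so the second sum in $\Err$ is zero. An index based on $k'\ge1$ observations exceeds $v_{i,j}$ by at most $2\rho/\sqrt{k'}$. The $k$th allocation of a pair therefore has error at most $3\rho/\sqrt k$ if $k\ge4$, by (R2), and at most $h\le2h/\sqrt k$ if $k\le3$. The final counts $N_{i,j}$ of the pairs sum to $T$, so Cauchy--Schwarz gives
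\begin{equation}\label{eq:widths}
\Err\le\sum_{i,j}\sum_{k=1}^{N_{i,j}}\frac{2h+3\rho}{\sqrt k}\le(4h+6\rho)\sum_{i,j}\sqrt{N_{i,j}}\le(4h+6\rho)\sqrt{nmT}.
\end{equation}
Together with (R1), this yields
\[
\Delta=O\Big(\sqrt{nmT\log T}+\frac{nm\log^2T}{b}\Big).
\]
If $\Delta<cbT/2$, the claimed bound follows from \eqref{eq:sharp}. Otherwise one of the two terms above is $\Omega(bT)$. Either possibility forces $T=O(nm\log^2T/b^2)$, and the claimed bound follows from $\Regret(T)\le T\cdot\ONSW$.

Our two assumptions fail with probability at most $(2nm+3)/T$. This adds at most $(2nm+3)\,\ONSW$ to the expected regret, which the bound absorbs.
\end{proof}

\section{Proofs on DA-EtC and DA-UCB}

\begin{proof}[Proof of Theorem \ref{thm:etc}]
The number of times a pair is explored is binomial with mean $\mu=T_0/(nm)$, and $\eta\le1/2$ gives $\mu\ge32\log(nmT)$. By the Chernoff bound, this number is below $\mu/2$ with probability at most $e^{-\mu/8}\le1/(nmT)$. Intersecting with $\mG$, we find that with probability at least $1-(2nm+1)/T$ every estimate has error at most $\rho\sqrt{2/\mu}\le\eta$. Since $\eta\le l\le h/4$, the estimates then lie in $[0,h]$.

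On this event, DA-EtC coincides with a DA policy with $Q=2$. Its first run has length $T_0$, zero inputs and uniformly random tie-breaking. Its second run uses the estimates projected onto $[0,h]$, with $0$ for an unexplored pair. On the same event $\Err\le2hT_0+2\eta T$. Since $\sqrt{nT\log T}\le\eta T$ and $n\log T\le T_0$, we get $\Delta=O(T_0+\eta T)$. Now apply \eqref{eq:crude} with $\ONSW/b\le h$. The failure events add at most $(2nm+4)h=O(T_0)$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ucb}]
Here $Q=1$, and we may take $\sigma=1/2$, so that $\rho=\sqrt{\log T}$. On $\mG$, the $k$th allocation of a pair has error at most $2\rho/\sqrt{k-1}\le3\rho/\sqrt k$ for $k\ge2$, and at most $1$ for $k=1$. The first sum in $\Err$ is then bounded as in \eqref{eq:widths}. The complement of $\mG$ adds at most $\min(T,2nm)\le\sqrt{2nmT}$ to its expectation.

For the second sum we integrate the tail of the underestimation, as in \citet{moss}. Let $w_{i,j}(t)$ be the input that agent $i$ would have if $j(t)=j$. By \eqref{eq:pair} and a union bound over the count $k$,
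\[
\Ex\big[v_{i,j}-w_{i,j}(t)\big]_+\le\sum_{k=1}^{t-1}\int_0^\infty e^{-2k\left(x+\sqrt{\log t/(2k)}\right)^2}dx\le\frac1t\sum_{k=1}^{t-1}\sqrt{\frac{\pi}{8k}}\le\sqrt{\frac{\pi}{2t}} .
\]
The type $j(t)$ is independent of the matrix $(w_{i,j}(t))$, and $\sum_{i,j}s_jx^*_{i,j}\le1$. So the second sum has expectation at most $\sqrt{2\pi T}$. Thus $\Ex[\Delta]=O(\sqrt{nmT\log T}+(\log T)/b)$. Take expectations in \eqref{eq:crude}, whose failure event adds at most $3\,\ONSW$.
\end{proof}

\section{The scale of the confidence bonus}\label{app:scale}

This appendix is not used in the proofs above. It shows that if RDA-UCB uses $\rho=\sqrt{\log T}$ regardless of $\sigma$, its expected regret can be $\Omega(T^{3/4})$.

Take two agents with equal weights and two types, with $s_1=1/25$, $l=1/100$, $h=1$ and $\delta_0=1$. Break ties in a fixed order. Both agents value type~1 at $1$ and type~2 at $l$. Only the pair $(1,1)$ is noisy: it returns $1/p$ with probability $p$ and $0$ otherwise, for a constant $p$ chosen below. This noise is bounded, hence sub-Gaussian. Because the agents have the same values, $T\cdot\ONSW=\Ex[U_1+U_2]/2$, and so
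\[
\Ex[\Regret(T)]=\tfrac12\,\Ex\big[(\sqrt{U_1}-\sqrt{U_2})^2\big].
\]

First suppose that $(1,1)$ always returns $0$. Call the first $k_0=\lceil2l^{-2}\log T\rceil$ allocations of a pair \textit{early}. By (R2), later allocations of $(1,1)$ have input $l$, and later allocations of $(2,2)$ have input at most $2l$. In a later allocation of $(1,1)$, agent~1 bids at most $Kl=2$, while agent~2 bids $\min(200,1/(2\bar u_2))$. Such an allocation therefore requires $\bar u_2\ge1/4$. In that case, at least a tenth of the earlier rounds of the run were early allocations of $(2,2)$, or at least a tenth had type~1. The former happens in at most $10k_0$ rounds overall. By Hoeffding's inequality, the latter happens in $O(1)$ rounds per run in expectation. By (R1) and Markov's inequality, there is an absolute constant $C$ such that $(1,1)$ is allocated at most $C\log T$ times with probability at least $1/2$. For large $T$, with probability at least $1/3$ this happens and also $U_1\le T/100$ and $U_2\ge T/50$.

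In the actual model, draw the successive outcomes of $(1,1)$ in advance, independently of the arrivals. The first $\lfloor C\log T\rfloor$ of them all vanish with probability at least $(1-p)^{C\log T}$, which is at least $T^{-1/4}$ for small enough $p$. So $U_1\le T/100$ and $U_2\ge T/50$ with probability at least $T^{-1/4}/3$, and the expected regret is $\Omega(T^{3/4})$.

\end{document}
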